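# A Clock Suffices: Optimal Parity Control of Stochastic Systems under Doeblin's Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the optimal probability and the optimal controllers for parity specifications on continuous-state controlled Markov processes that satisfy Doeblin's condition uniformly over policies. The input space is finite, or it is compact and the kernel depends continuously on the input. The class contains every system with bounded dynamics, finitely many inputs, and additive noise that has a density.

For this class we show that **(I)** the optimal probability is exactly the maximal probability of reaching finitely many *limit-accepting end components*, and **(II)** deterministic policies that read only the current state and a step counter are uniformly $\varepsilon$-optimal. One such policy is optimal from every state at which any optimal policy exists. Without the counter, finite memory and randomization add nothing to stationary policies.

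The counter cannot be dropped, and the characterization cannot be made effective. We exhibit one three-dimensional saturated linear plant with six inputs and uniform noise. At every noise amplitude in $(0,\frac12)$, it has a specification that is won almost surely with a counter and with probability zero with finite memory. At the same amplitudes, almost sure $\omega$-regular synthesis for this plant is undecidable.

## 1. Introduction

A finite Markov decision process (MDP) with an $\omega$-regular objective is solved in two steps (Courcoubetis and Yannakakis, 1990; de Alfaro, 1998). **(I)** One finds the accepting end components, in which a stationary policy wins almost surely. **(II)** One maximizes the probability of reaching them. The result is exact, and the optimal controller needs no memory beyond the specification automaton.

Majumdar, Mallik, Schmuck and Soudjani (2021) carried this scheme to controlled Markov processes (CMPs) on continuous state spaces, using a finite parity game for step **(I)**. They obtain stationary policies and a lower bound on the optimal probability. They leave open what an optimal controller looks like, whether it needs memory or randomization, and how much their restriction to stationary policies costs.

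For arbitrary CMPs, both features of the finite theory fail. The optimal probability can be positive although no state wins almost surely (Majumdar et al., 2020). Even a controller with an unbounded step counter, which we call a *clock*, can be useless where a history-dependent one wins (Kiefer et al., 2019). In these examples the trajectory drifts forever through new states. Noise on a bounded domain prevents such drift, and Doeblin's condition (Assumption 1) expresses this property.

We answer the open questions under that condition. The main point is that step **(I)** must admit more components. A component may contain no accepting state and still be winning, if the controller can make excursions to an accepting state whose risk is arbitrarily small relative to their chance of success. The natural controller for such a component remembers whether an excursion has already succeeded. We show that Doeblin's condition makes this memory unnecessary.

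Our contributions, all under Assumption 1, are as follows.

1. The optimal probability is a reachability probability for finitely many limit-accepting end components. Deterministic clock policies are uniformly $\varepsilon$-optimal, and they are optimal wherever an optimum is attained (Thm. 4.7).
2. The finite-memory optimum equals the stationary optimum. It is the reachability probability for the ordinary accepting end components (Thm. 4.8). This identifies the loss due to stationary policies exactly.
3. For one saturated linear plant, at every noise amplitude in $(0,\frac12)$, this loss can equal one, and it is undecidable whether the optimal probability is zero or one (Thm. 6.1).

**Related Work.** The closest results concern countable MDPs. There, parity objectives can require infinite memory (Kiefer et al., 2017). A clock and one further bit suffice, and the bit is necessary (Kiefer et al., 2019, 2020). Hill (1979) showed that a clock alone suffices for Büchi objectives when there are finitely many controlled states. Our theorem removes the bit on uncountable state spaces, where every state may be controlled.

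On general state spaces, Tkachev et al. (2017) give a partial characterization of repeated reachability. Majumdar et al. (2020) ask when the two-step bound is exact, and Thm. 4.8(b) gives a sufficient condition. Recent work studies the asymptotic optimality of abstractions (Gracia and Lahijanian, 2026), complete supermartingale certificates (Abate et al., 2026), and a sound but incomplete fairness semantics (Nazeri et al., 2026). To our knowledge, none of it determines the memory that optimal controllers need. For uncontrolled systems, Braverman et al. (2012) show that noise makes the ergodic measures computable at all but countably many amplitudes. Thm. 6.1 shows that the analogous statement fails for optimal $\omega$-regular control.

We borrow several ideas. Comparing risk with progress underlies limit-sure winning in concurrent games (de Alfaro and Henzinger, 2000). Rounds with summable risk appear in the work of Hill and of Kiefer et al. The potential in Step 2 of our proof is related to Streett supermartingales (Abate et al., 2024). The amplification in Sec. 6 goes back to Freivalds (1981) and Condon and Lipton (1989).

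## 2. Stochastic Nonlinear Systems

### 2.1. Controlled Markov Processes

A CMP is a tuple $(\mathcal S,\mathcal U,T)$, where $\mathcal S$ is a Borel space, $\mathcal U$ is a compact metric space, and $T(\cdot\mid s,u)$ is a Borel stochastic kernel. The state at time $n$ is $X^n$, and $\mathcal F_n$ is the history up to $X^n$. Unless stated otherwise, *measurable* means universally measurable (Bertsekas and Shreve, 1978).

A *policy* $\pi$ chooses each input measurably, and possibly at random, from the history. From a state $s$ it induces a law $P_s^\pi$, which is also induced by some Borel policy. We use three subclasses.

- A *Markov*, or *clock*, policy is deterministic and applies an input $\rho_n(X^n)$ at time $n$. A *block* is a Markov policy with a fixed finite horizon.
- A *stationary* policy is a Markov policy with $\rho_n=\rho$ for all $n$.
- A *finite-memory* policy has a finite set $Q$ of memory states. It draws the input and the next memory state from a time-independent kernel on $\mathcal S\times Q$.

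**Assumption 1.**

**(A1)** The map $u\mapsto T(A\mid s,u)$ is continuous for every $s$ and every Borel set $A$.

**(A2)** There are $m\ge1$, $\delta_0>0$ and a probability measure $\mu$ on $\mathcal S$ such that, for every Borel set $A$,
$$\mu(A)\le\delta_0\quad\Longrightarrow\quad P_s^\pi(X^m\in A)\le1-\delta_0\quad\text{for all }s,\pi .$$

Condition (A1) is automatic for finite $\mathcal U$. Condition (A2) is Doeblin's condition, imposed uniformly over policies. Both extend to measurable sets. For (A1), this is because the measures $T(\cdot\mid s,u)$ with $s$ fixed are dominated by their mixture over a countable dense set of inputs. Assumption 1 is in force throughout.

**Example 2.1.** Let $s^{n+1}=\operatorname{sat}(f(s^n,u^n)+\varsigma^n)$. Here $f$ is bounded, Borel, and continuous in $u$, the noise is i.i.d. with a density, and $\operatorname{sat}:\mathbb R^k\to\mathcal S$ is a Borel map, such as saturation to a box. Condition (A1) follows from the continuity of translations in $L^1$.

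For (A2), truncate the density to a bounded function of mass at least $\frac12$ supported in a ball. Let $\mu$ be the image under $\operatorname{sat}$ of the uniform law on a ball that contains all translates of this ball by values of $f$. If $\mu(A)$ is small, the truncated part gives $A$ mass at most $\frac14$, so $T(A\mid s,u)\le\frac34$.

This covers the case study of Majumdar et al. (2021). For finite $\mathcal U$, the same argument needs only that the noise has a nonzero absolutely continuous part.

### 2.2. Parity Specifications

Fix a Borel partition $B_1,\dots,B_\ell$ of $\mathcal S$, and put $D_e=B_1\cup\dots\cup B_e$. In temporal logic notation,
$$\mathit{Parity}=\bigvee_{e\text{ even}}\big(\lozenge\square D_e\wedge\square\lozenge B_e\big).$$
A general $\omega$-regular specification takes this form after a product with a deterministic parity automaton. A product with a finite set $Q$ preserves Assumption 1: multiply $\mu$ by the uniform law on $Q$, and divide $\delta_0$ by $|Q|$.

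## 3. Problem Definition

Let
$$V(s)=\sup_\pi P_s^\pi(\mathit{Parity}).$$
Let $V_{\rm fin}$ and $V_{\rm stat}$ be the suprema over finite-memory and stationary policies. A policy is *optimal from $s$* if it attains $V(s)$.

**Problem 1 (Optimal Control).** Characterize $V$. Find a simple class of policies that approaches $V$ and attains it whenever it can be attained.

**Problem 2 (Cost of Stationary Policies).** Characterize $V_{\rm stat}$ and $V_{\rm fin}$, and determine how far they can be from $V$.

## 4. Policy Synthesis via End Components

### 4.1. Preliminaries: Dynamic Programming

We allow the inputs at $s$ to be restricted to a nonempty compact set $\mathcal U(s)$ that depends measurably on $s$. We call this a *constraint*; the default is $\mathcal U(s)=\mathcal U$. For bounded measurable $g$, put
$$\Phi g(s)=\max_{u\in\mathcal U(s)}\int g(s')\,T(ds'\mid s,u).$$

We use the measurable maximum theorem (Aliprantis and Border, 2006, Thm. 18.19). If a function is measurable in $s$ and continuous in $u$, then its maximum over a constraint is measurable, its maximizers form a constraint, and they admit a measurable selector. A selector for $\Phi g$ is called *greedy for $g$*. By Dini's theorem, $\Phi$ commutes with bounded monotone limits.

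Let $R_G^D(s)$ be the supremum probability of reaching $G$ while all earlier states lie in $D$, and write $R_G=R_G^{\mathcal S}$. The function $R_G$ is the least $g\ge\mathbf 1_G$ with $g\ge\Phi g$. In particular, $R_G(X^n)$ is a supermartingale under every policy.

**Lemma 4.1.**

(a) Suppose measurable functions $g_n:\mathcal S\to[0,1]$ decrease pointwise to $0$ and satisfy $g_{n+1}\le\Phi g_n$. Then they converge uniformly.

(b) For every $\varepsilon>0$, there is a block that reaches $G$ through $D$ with probability at least $R_G^D(s)-\varepsilon$ from every $s$. There is also a stationary policy that does so.

The proof is in the appendix.

### 4.2. End Components

A nonempty measurable set $E$ is *closed* for a stationary policy $\sigma$ if $T(E\mid s,\sigma(s))=1$ for all $s\in E$.

**Definition 4.2.** An *end component* is a pair $(E,\sigma)$ such that $E$ is closed for $\sigma$ and does not contain two disjoint sets closed for $\sigma$. We often write just $E$.

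By (A2), every closed set has $\mu$-measure greater than $\delta_0$. Hence a family of pairwise disjoint end components has fewer than $1/\delta_0$ members, even if their policies differ.

We use Doeblin's theorem in the following form (Doob, 1953, Ch. V, §5). It holds for every Markov chain that satisfies Doeblin's condition.

> For each stationary $\sigma$, there are finitely many disjoint end components with policy $\sigma$ whose union is reached almost surely from every state. Every end component $(E,\sigma)$ carries a unique invariant probability measure $\lambda$. There is an integer $d\ge1$ such that, uniformly in $s\in E$ and in measurable $g:\mathcal S\to[0,1]$,
> $$\frac1n\sum_{t<n}\mathbb E_s^\sigma g(X^t)=\lambda(g)+o(1),\qquad \mathbb E_s^\sigma g(X^n)\le d\,\lambda(g)+o(1).\tag{1}$$

In particular, every closed set contains an end component. Two further consequences will be used repeatedly.

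*Recurrence.* Suppose $\lambda(A)>0$. By (1), the probability that $\sigma$ misses $A$ for $n$ steps tends to zero uniformly on $E$. Thus $A$ is visited infinitely often almost surely.

*Trimming.* Suppose $\lambda(A)=0$. The states of $E$ from which $\sigma$ almost surely never visits $A$ form a closed set $E'$ with $\lambda(E')=1$. Thus $(E',\sigma)$ is an end component that avoids $A$ and has the same invariant measure. By (1), $P_s^\sigma(X^n\in E')\to1$ uniformly on $E$. In particular, $R_{E'}=R_E$.

**Lemma 4.3.** If $G$ contains no end component, then the probability of staying in $G$ for $n$ steps tends to zero uniformly over states and policies. Consequently, the expected exit time from $G$ is uniformly bounded.

*Proof.* The maximal probability of staying in $G$ through time $n$ is $h_n$, where $h_0=\mathbf 1_G$ and $h_{n+1}=\mathbf 1_G\Phi h_n$. The decreasing limit $h$ satisfies $h=\mathbf 1_G\Phi h$. A policy $\sigma$ that is greedy for $h$ therefore stays in $G$ forever with probability at least $h(s)$.

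Suppose $h(s)>0$. Then, with positive probability, $\sigma$ both stays in $G$ and enters some end component. By recurrence, the invariant measure of that component vanishes outside $G$. Trimming gives an end component inside $G$, a contradiction.

So $h\equiv0$, and Lemma 4.1(a) applies. The Markov property turns the uniform convergence into a geometric tail bound. ∎

**Lemma 4.4.** Let $\mathcal C$ be a class of end components that is closed under trimming. Let $H$ be the union of a maximal pairwise disjoint subfamily. Then $R_H=1$ on every member of $\mathcal C$.

*Proof.* If a member had $\lambda(H)=0$, we could trim it and add it to the subfamily. So $\lambda(H)>0$, and recurrence applies. ∎

### 4.3. Limit Acceptance and Optimal Controllers

**Definition 4.5.** A *$\delta$-tour of $E$ through $B$ inside $D$* is a policy with a fixed horizon $L\ge1$ that has the following property. From every $s\in E$, with probability at least $1-\delta$, the path $X^0,\dots,X^L$ stays in $D$, visits $B$, and ends in $E$.

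An end component $E$ is

- *accepting* if $E\subseteq D_e$ and $\lambda(B_e)>0$ for some even $e$;
- *limit-accepting* if, for some even $e$, it has $\delta$-tours through $B_e$ inside $D_e$ for every $\delta>0$.

Accepting components are limit-accepting by recurrence. Both classes are closed under trimming, since a tour can be followed by a long run of $\sigma$.

**Example 4.6.** From a hub of priority 1, the system moves to a uniformly drawn $x\in(0,1)$, also of priority 1. There the controller may pass and return to the hub. It may instead gamble, which leads to priority 3 with probability $x$ and to priority 2 otherwise, and then back to the hub.

No end component is accepting. However, the component that always passes is limit-accepting: gamble only when $x<\eta$, and do so for about $\eta^{-3/2}$ rounds. The risk is $O(\eta^{1/2})$, and the chance of success tends to one as $\eta\to0$.

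We can now state the main result.

**Theorem 4.7 (Solution of Problem 1).** Suppose Assumption 1 holds.

(a) Let $H$ be the union of any maximal family of pairwise disjoint limit-accepting end components. The family has fewer than $1/\delta_0$ members, and $V=R_H$.

(b) For every $\varepsilon>0$, there is a Markov policy $\pi$ with $P_s^\pi(\mathit{Parity})\ge V(s)-\varepsilon$ for all $s$.

(c) There is a Markov policy that is optimal from every state from which some policy is optimal. In particular, it wins almost surely wherever any policy does.

For an $\omega$-regular specification, the controller thus needs only the state, the state of a deterministic parity automaton, and the time. The proof is in Sec. 5. The next theorem, proved in the appendix, describes what remains without the clock.

**Theorem 4.8 (Finite Memory).** Suppose Assumption 1 holds. Let $H_0$ be the union of any maximal family of pairwise disjoint accepting end components.

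(a) We have $V_{\rm fin}=V_{\rm stat}=R_{H_0}$. For every $\varepsilon>0$, one stationary policy is within $\varepsilon$ of this value at all states.

(b) For a stationary $\rho$, let $W_\rho=\{s:P_s^\rho(\mathit{Parity})=1\}$. Then $P_s^\rho(\mathit{Parity})=P_s^\rho(\lozenge W_\rho)$ for all $s$.

(c) Let $T'$ also satisfy Assumption 1, and suppose $T(\cdot\mid s,u)$ and $T'(\cdot\mid s,u)$ have the same null sets for all $s,u$. A finite-memory policy wins from $s$ with probability zero under $T$ if and only if it does so under $T'$. The same holds for probability one.

The loss due to stationary policies is therefore $R_H-R_{H_0}$. Part (b) turns the inequality in Thm. 3.2 of Majumdar et al. (2021) into an equality.

**Remark 1.** Condition (A2) cannot be omitted. Without it, Thm. 4.7(a) fails by Example 4.3 of Majumdar et al. (2020). Parts (b) and (c) fail by Thm. 3 and Cor. 4 of Kiefer et al. (2019).

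## 5. Proof of Theorem 4.7

**Proof outline.** Steps 1–3 prove the following proposition, which is the core of the argument. Step 4 identifies the value. Step 5 combines the components in one Markov policy, and Step 6 treats exact optimality.

**Proposition 5.1.** Suppose some policy satisfies $\lozenge\square D\wedge\square\lozenge B$ with positive probability from some state. Then some end component in $D$ has, for every $\delta>0$, a $\delta$-tour through $B$ inside $D$ that is a block.

**Step 1: Reduction to communicating components.** Call the given policy the *witness*, and let $P$ be its law. Put
$$\nu=\sum_{n\ge0}2^{-n-1}P(X^n\in\cdot).$$
The witness almost surely avoids every $\nu$-null set.

Choose pairwise disjoint end components $(E_j,\sigma_j)$ in $D$, as many as possible. Using the Lebesgue decomposition of $\nu$, trim them so that $\nu|_{E_j}\ll\lambda_j$. Their number is unchanged, so
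$$G=D\setminus\bigcup_jE_j$$
contains no end component. Let $M\ge1$ bound the expected exit time from $G$, as in Lemma 4.3.

Almost every path that eventually stays in $D$ visits some $E_j$ infinitely often. Hence there are a time $n_0$ and a nonempty index set $I$ such that the following event $A$ has positive probability:

- from time $n_0$ on, the path stays in $G\cup\bigcup_{j\in I}E_j$;
- it visits $B$, and every $E_j$ with $j\in I$, infinitely often.

Replace $D$ by $G\cup\bigcup_{j\in I}E_j$, and discard the other indices.

We claim that $R^D_{E_j}=1$ on $E_k$ for all $j,k$. For $n\ge n_0$,
$$R^D_{E_j}(X^n)\ge P(A\mid\mathcal F_n).$$
By Lévy's zero-one law, the right side tends to one almost surely on $A$. So for every $c<1$, the set $E_k\cap\{R^D_{E_j}>c\}$ has positive $\nu$-measure, and hence positive $\lambda_k$-measure. The policy $\sigma_k$ reaches this set almost surely without leaving $E_k$. This proves the claim.

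By Lemma 4.1(b), for every $j$ and $\gamma>0$ there is now a *transfer block*. From every state of $\bigcup_kE_k$, with probability at least $1-\gamma$, it stays in $D$ and ends in $E_j$. On $E_j$ it applies $\sigma_j$.

If $\lambda_j(B)>0$ for some $j$, then long runs of $\sigma_j$ are the required tours. Otherwise $\nu(B\cap E_j)=0$ for every $j$, and we replace $B$ by $B\cap G$.

**Step 2: An attempt with small relative risk.** Fix a penalty $K>0$. Consider the equation
$$h=\mathbf 1_B+\Phi h\ \text{ on }G,\qquad h=0\ \text{ on }\bigcup_jE_j,\qquad h=-K\ \text{ outside }D.\tag{2}$$
By Lemma 4.3, a power of the operator defined by the right sides is a contraction in the supremum norm. So (2) has a bounded measurable solution. Let $\alpha$ be greedy for $h$, and put
$$Z=\Big\{s\in\bigcup_jE_j:\Phi h(s)>0\Big\}.$$

We claim that $\lambda_j(Z)>0$ for some $j$. Otherwise the witness almost surely avoids $Z$. Whenever $X^n\in D$, we then have
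$$\mathbb E[h(X^{n+1})\mid\mathcal F_n]\le h(X^n)-\mathbf 1_B(X^n).$$
Sum this inequality from time $n_0$ up to the first subsequent exit from $D$. The expected number of visits to $B$ in that interval is at most $2\|h\|_\infty$. This contradicts $P(A)>0$.

Fix such a $j$. An *attempt* from $s\in Z\cap E_j$ follows $\alpha$ until the first positive time at which the state is outside $G$. Let $N$ be its number of visits to $B$. Let $p(s)$ be the probability that $N\ge1$, and let $q(s)$ be the probability that the attempt ends outside $D$.

Iterating (2) gives $\Phi h(s)=\mathbb E_s[N]-Kq(s)$. From the first visit to $B$, the expected remaining time in $G$ is at most $M$. Hence $\mathbb E_s[N]\le Mp(s)$, and
$$0<\Phi h(s)\le Mp(s)-Kq(s).$$
Set $p=q=0$ on $E_j\setminus Z$. We obtain
$$q\le\frac MK\,p\ \text{ on }E_j,\qquad \bar p:=\lambda_j(p)>0.\tag{3}$$
The constant $M$ does not depend on $K$.

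**Step 3: Repetition by the clock.** Fix $\delta\in(0,1)$. Put $a=4\ln(1/\delta)$, and apply Step 2 with $K=4M(a+1)/\delta$. Put $\gamma=\min\{\bar p/4,\ \bar pM/K\}$. By (1), there is an $n$ with
$$\frac{\bar p}2\le\frac1n\sum_{t<n}\mathbb E_s^{\sigma_j}p(X^t)\le2\bar p\qquad\text{for all }s\in E_j.\tag{4}$$

A *cycle* has three parts.

1. Apply $\sigma_j$ for $\tau$ steps, where $\tau$ is drawn independently and uniformly from $\{0,\dots,n-1\}$.
2. For one step, apply $\alpha$ on $Z$ and $\sigma_j$ on $E_j\setminus Z$. Then, for a fixed number of steps, apply $\alpha$ on $G$ and $\sigma_k$ on each $E_k$. By Lemma 4.3, choose this number so that the attempt is unfinished with probability at most $\gamma$.
3. Apply a transfer block to $E_j$ with error $\gamma$.

Say that a cycle *fails* if it leaves $D$ or does not end in $E_j$. By (3) and (4), from every state of $E_j$,
$$P(\text{cycle visits }B)\ge\frac{\bar p}2-\gamma\ge\frac{\bar p}4,\qquad P(\text{cycle fails})\le\frac{2\bar pM}K+2\gamma\le\frac{4\bar pM}K .$$

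Run $J=\lceil a/\bar p\rceil$ cycles. The probability that some cycle fails is at most $4(a+1)M/K=\delta$. The probability that none fails and none visits $B$ is at most $(1-\bar p/4)^J\le\delta$. So the total error is at most $2\delta$ from every state of $E_j$.

It remains to remove the random waiting times. Each fixed choice of $(\tau_1,\dots,\tau_J)$ gives a block. By averaging, one of these blocks has an error function $g$ with $\lambda_j(g)\le2\delta$. Precede it by a long run of $\sigma_j$. By the second part of (1), the resulting block has error at most $(2d_j+1)\delta$ from every state of $E_j$.

The index $j$ may depend on $\delta$, but one of the finitely many indices occurs for arbitrarily small $\delta$. This proves Proposition 5.1. ∎

**Step 4: The value.** Call a limit-accepting component *clocked* if its tours can be chosen to be blocks. This class is closed under trimming. Let $H_c$ be the union of a maximal disjoint family of clocked components, and put $W=\{R_{H_c}=1\}$.

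Suppose some policy satisfies $\mathit{Parity}\wedge\square\neg W$ with positive probability. For some even $e$, Proposition 5.1 then applies with $D=D_e\setminus W$ and $B=B_e$. It gives a clocked component disjoint from $W$, which contradicts Lemma 4.4. Therefore, for every policy,
$$P_s^\pi(\mathit{Parity})\le P_s^\pi(\lozenge W)\le R_{H_c}(s).$$
The last inequality holds because $R_{H_c}(X^n)$ is a supermartingale.

Lemma 4.4 also gives $R_H=1$ on $H_c$, so $R_{H_c}\le R_H$. Finally, after reaching $H$, the controller can concatenate tours whose errors have an arbitrarily small sum. Thus $R_H\le V$. We conclude that
$$V=R_{H_c}=R_H,$$
which proves (a).

**Step 5: One Markov policy for all components.** A Markov policy does not remember which component it is touring. We must therefore keep the tours from interfering with each other.

Among the clocked components that form $H_c$, choose a minimal subfamily $\mathcal H$ with $R_{\bigcup\mathcal H}=V$. If $\mathcal H$ is empty, then $V\equiv0$ and the bounds below are trivial.

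Let $E$ and $E'$ be distinct members. Let $c$ be the essential supremum of $R_E$ for the invariant measure of $E'$. Recurrence and the supermartingale property give $R_E\ge c$ everywhere on $E'$. If $c=1$, we could remove $E'$ from $\mathcal H$. So $c<1$. After trimming all members, there is thus a constant $c_*<1$ such that
$$R_E\le c_*\ \text{ on }E'\qquad\text{for all distinct }E,E'\in\mathcal H .$$

Once a tour of $E$ touches another member, it ends in $E$ with conditional probability at most $c_*$. So a $\delta$-tour of $E$ touches another member with probability at most $\delta/(1-c_*)$. Modify the tour so that on every other member it applies that member's stationary policy. It is still a block, and its error is at most $\delta+\delta/(1-c_*)$. It now keeps every other member closed.

Put $\delta_k=\varepsilon2^{-k-1}$ for $k\ge1$. Our Markov policy runs in rounds. Round $k$ starts at a deterministic time $t_k$ and has two parts.

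1. Apply a block that ends in $\bigcup\mathcal H$ with probability at least $V(s)-\delta_k$ from every $s$. It uses each member's stationary policy on that member. Such a block exists by Lemma 4.1(b).
2. For each $E\in\mathcal H$ in turn, apply a modified tour of $E$ with error at most $\delta_k$.

Suppose the first part of round $k$ ends in $E$, and let $e$ be the even priority associated with $E$. All blocks other than the tours of $E$ keep $E\subseteq D_e$ closed. With probability at least $1-\sum_{i\ge k}\delta_i$, all subsequent tours of $E$ succeed, and then the path satisfies $\mathit{Parity}$. Hence, for every $k$ and $s$,
$$P_s^\pi(\mathit{Parity})\ge\mathbb E_s^\pi V(X^{t_k})-\delta_k-\sum_{i\ge k}\delta_i.\tag{5}$$
Taking $k=1$, where $t_1=0$, proves (b).

**Step 6: Exact optimality.** Steps 1–5 are valid under any input constraint. For the unconstrained process, they are equally valid with Borel sets and Borel policies. Thus $V=R_H$ for a Borel set $H$, and $V$ is Borel.

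Let $O$ be the set of states from which an optimal policy exists. The pairs $(s,P)$, where $P$ is the law of the state-input path under some policy from $s$, form a Borel set (Strauch, 1966). Adding the condition $P(\mathit{Parity})=V(s)$ and projecting shows that $O$ is analytic, hence measurable.

For $s\in O$, put
$$\mathcal U^\circ(s)=\Big\{u:\ T(O\mid s,u)=1,\ \int V(s')\,T(ds'\mid s,u)=V(s)\Big\}.$$
Let $\pi$ be optimal from $s$. We have $P_s^\pi(\mathit{Parity}\mid\mathcal F_n)\le V(X^n)$, and $V(X^n)$ is a supermartingale. Therefore
$$V(s)=P_s^\pi(\mathit{Parity})\le\mathbb E_s^\pi V(X^n)\le V(s).$$
Equality throughout shows that, almost surely, every continuation of $\pi$ is optimal and $V(X^n)$ is a martingale. So $\pi$ stays in $O$ and uses only inputs from $\mathcal U^\circ$.

In particular, $\mathcal U^\circ(s)$ is nonempty. It is the set of maximizers of
$$u\mapsto T(O\mid s,u)-\Big|\int V(s')\,T(ds'\mid s,u)-V(s)\Big|,$$
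so it is a constraint on $O$. Leave the inputs unconstrained outside $O$.

The constrained process has value $V$ on $O$. From $O$, every constrained policy stays in $O$ and makes $V(X^n)$ a martingale. Apply Step 5 to this process. For $s\in O$, the expectation in (5) equals $V(s)$ for every $k$. Letting $k\to\infty$ proves (c). ∎

## 6. A Linear Example

Example 4.6 builds arbitrarily good gambles into the kernel. We now show that they also arise from linear dynamics and uniform noise, with no tuning of the amplitude.

For $r\in(0,\frac12)$, the plant $\Sigma_r$ has state $(x,z,y)\in[-1,1]^2\times[-6,6]$ and inputs $(u,v)\in\{-1,0,1\}\times\{-1,1\}$. Its dynamics is
$$x'=\operatorname{sat}(2x+2u+\xi),\qquad z'=\operatorname{sat}(2z+v+\zeta),\qquad y'=4u+v+\eta,$$
where $\operatorname{sat}$ is saturation to $[-1,1]$. The noise $(\xi,\zeta,\eta)$ is uniform on $\{|\xi|+|\zeta|\le r,\ |\eta|\le r\}$. By Example 2.1, Assumption 1 holds.

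The specifications read only $\operatorname{sign}z$, $\lfloor y\rfloor$, and the predicates $x\ge\frac12$ and $x\le-\frac12$. We set $\operatorname{sign}0=1$.

A probabilistic automaton is *simple* if its transition probabilities lie in $\{0,\frac12,1\}$. It is undecidable whether a simple automaton accepts some word with probability greater than $\frac12$ (Gimbert and Oualhadj, 2010, who attribute the underlying result to Paz).

**Theorem 6.1.** The following specifications are deterministic parity automata with three priorities. They do not depend on $r$, and the claims hold for every $r\in(0,\frac12)$.

(a) There is a specification that a Markov policy on the product with $\Sigma_r$ satisfies almost surely from every state, while $V_{\rm fin}\equiv0$.

(b) From a simple probabilistic automaton $\mathcal P$, one can compute a specification with the following property. If $\mathcal P$ accepts some word with probability greater than $\frac12$, then a Markov policy wins almost surely from every state. Otherwise $V\equiv0$.

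Consequently, for each fixed $r$, almost sure synthesis for $\Sigma_r$ is undecidable, and no algorithm approximates $V$ with error less than $\frac12$.

**The specifications.** The value $\lfloor y'\rfloor$ reveals the last input and a *coin*, which is heads if $\eta\ge0$. Call $\operatorname{sign}z$ the current *bit*. A *judge* is a deterministic finite automaton that reads bit-coin pairs and has absorbing states *yes* and *no*.

The specification waits until the controller applies $u=0$. That step starts a *trial* with a fresh copy of the judge. Each step of a trial is processed as follows.

- If the input is not $(0,-\operatorname{sign}z)$, the trial ends with priority 3.
- Otherwise the judge reads the bit and the coin. If $x'\ge\frac12$, the trial *ends high*. Its priority is 2 if the judge is in *yes*, 3 if it is in *no*, and 1 otherwise.
- If the input was correct and $x'\le-\frac12$, the trial ends with priority 1.

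After a trial, the specification waits again. All other steps have priority 1.

For a finite bit word $w$, let $\mathsf y(w)$ and $\mathsf n(w)$ be the probabilities, over the coins, that the judge is in *yes* and in *no* after $w$. Call $w$ *final* if the judge is always in an absorbing state after $w$.

**Lemma 6.2.**

(a) If $\mathsf y(w)\le\mathsf n(w)$ for all $w$, then $V\equiv0$. This remains true if the independent noise $\eta$ is given any other density on $[-r,r]$, with $\mathsf y,\mathsf n$ computed for the resulting coin.

(b) If there are final words with $\mathsf y(w)>0$ and $\mathsf n(w)/\mathsf y(w)$ arbitrarily small, then some policy wins almost surely from every state.

The proof is in the appendix. The idea for (b) is that a trial started just above $x=-r$ can end high only if the noise stays near the corner $(\xi,\zeta)=(r,0)$. On that rare event $z$ evolves almost deterministically, so its initial digits spell out a word chosen in advance.

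*Proof of Theorem 6.1.* (a) Let the judge read bits in pairs. Each pair $(+,+)$ is a test, which is passed unless both coins are tails. The first different pair makes the judge stop. If at least one test was made, it says *yes* when all were passed and *no* when all were failed. In every other case it enters a third absorbing state.

After $k\ge1$ tests and a stop, $\mathsf y=(3/4)^k$ and $\mathsf n=(1/4)^k$. By Lemma 6.2(b) and Thm. 4.7(c), a Markov policy wins almost surely.

Now give $\eta$ a positive density for which heads has probability $\frac14$. A test is then passed with probability $\frac7{16}$, so $V\equiv0$ by Lemma 6.2(a). The two kernels have the same null sets. By Thm. 4.8(c), $V_{\rm fin}\equiv0$ for the uniform noise as well.

(b) Encode the letters of $\mathcal P$ and two markers $\#$ and $\dashv$ by bit strings of a fixed length. The judge ignores unused strings. It runs $\mathcal P$ afresh on each segment that ends in $\#$, using one coin per letter. A segment is a test, and it is passed if $\mathcal P$ accepts. At the first $\dashv$, the judge stops and decides as in (a).

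Write $a(w)$ for the acceptance probability of $\mathcal P$. For completed segments $w_1,\dots,w_k$ with $k\ge1$, followed by a stop,
$$\mathsf y=\prod_i a(w_i),\qquad \mathsf n=\prod_i(1-a(w_i)).$$
For all other words both probabilities vanish.

If $a\le\frac12$ on all words, Lemma 6.2(a) applies. If $a(w)>\frac12$ for some $w$, the encodings of $(w\#)^k{\dashv}$ satisfy the hypothesis of Lemma 6.2(b). Thm. 4.7(c) then supplies the Markov policy. ∎

**Remark 2.** For the specification in (a), every sound method that produces finite-memory controllers returns an empty winning region, on every grid. This includes the game abstraction of Majumdar et al. (2021). The true almost sure winning region is the whole state space.

## 7. Conclusions

Under Assumption 1, the two-step solution for finite MDPs is exact on continuous state spaces once step **(I)** uses limit-accepting end components. A clock is then all that a parity controller needs beyond the current state, and no finite memory can replace it.

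Two limitations remain. First, the Markov policies are existence results, and Thm. 6.1 rules out a general algorithm for the value. It would be useful to find subclasses in which limit acceptance is decidable. Second, Thm. 6.1 is robust in the noise amplitude, but we have not shown that it survives arbitrary small perturbations of the dynamics.

## 8. Appendix

### 8.1. Proof of Statements

**Proof of Lemma 4.1.** (a) Let $b=\lim_n\sup_sg_n(s)$, and fix $\epsilon>0$. For large $n$, the set $\{g_n>\epsilon\}$ has $\mu$-measure at most $\delta_0$. By (A2),
$$g_{n+m}\le\Phi^mg_n\le\epsilon+(1-\delta_0)\sup_sg_n(s).$$
Thus $b\le\epsilon+(1-\delta_0)b$ for every $\epsilon>0$, and $b=0$.

(b) Put $r_0=\mathbf 1_G$ and $r_{L+1}=\mathbf 1_G+\mathbf 1_{D\setminus G}\Phi r_L$. By backward induction, $r_L$ is the optimal probability for horizon $L$, and a block attains it.

The functions $r_L$ increase to $R_G^D$, which is a fixed point of the same recursion. Since $\Phi$ is subadditive, $g_L=R_G^D-r_L$ satisfies $g_{L+1}\le\Phi g_L$. By (a), the convergence is uniform.

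For $\beta<1$, let $w$ be the bounded solution of $w=\mathbf 1_G+\beta\mathbf 1_{D\setminus G}\Phi w$. By induction, $w\ge\beta^Lr_L$. A stationary policy greedy for $w$ succeeds with probability at least $w$. Choose first $L$ large, and then $\beta$ close to one. ∎

**Proof of Theorem 4.8.** The closed loop of a finite-memory policy is a Markov chain on $\mathcal S\times Q$ that satisfies Doeblin's condition. It almost surely enters one of finitely many end components of this chain.

Define the *top priority* of such a component as the largest priority with positive invariant measure. By recurrence and trimming, it is almost surely the largest priority seen infinitely often from each state of the component.

(b) Up to a null event, every winning path enters a component with even top priority. Such a component lies in $W_\rho$. This gives $P_s^\rho(\mathit{Parity})\le P_s^\rho(\lozenge W_\rho)$. The Markov property gives the reverse inequality.

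(c) The two closed loops have equivalent laws over every finite horizon. They therefore have the same closed sets and the same end components. Top priorities also agree, because a set is null for the invariant measure exactly when some closed subset of the component avoids it.

The policy wins with positive probability if and only if it reaches a component with even top priority with positive probability. It loses with positive probability if and only if the same holds for an odd top priority. Neither condition distinguishes $T$ from $T'$.

(a) On each component in $H_0$, use that component's stationary policy. Elsewhere, use the stationary policy from Lemma 4.1(b) for reaching $H_0$. This wins with probability at least $R_{H_0}-\varepsilon$ from every state.

For the upper bound, put $W_0=\{R_{H_0}=1\}$. As in Step 4, it suffices to show that no finite-memory policy satisfies $\mathit{Parity}\wedge\square\neg W_0$ with positive probability.

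Suppose one does. Its closed loop then has an end component $C$ with even top priority $e$ whose invariant measure vanishes on $W_0\times Q$. Trim $C$ so that its projection $D$ to $\mathcal S$ lies in $D_e\setminus W_0$. The set $D$ is measurable because $Q$ is finite.

From every state of $D$, with a suitable initial memory, the policy stays in $D$ and reaches $B_e$ almost surely. It thus almost surely uses only inputs with $T(D\mid s,u)=1$. Impose this as a constraint on $D$. By Lemma 4.1(b), some stationary $\sigma$ keeps $D$ closed and reaches $B_e$ with probability at least $\frac12$ from every state of $D$.

Take an end component $(E,\sigma)$ in $D$. Its invariant measure is positive on $B_e$, since otherwise trimming would give a closed set that avoids $B_e$. So $E$ is accepting and disjoint from $W_0$. This contradicts Lemma 4.4. ∎

**Proof of Lemma 6.2.** Call a trial *obedient* if it always uses the input $(0,-\operatorname{sign}z)$. Its $(x,z)$-path depends only on the noises $(\xi,\zeta)$. Hence its bit word, its length, and whether it ends high are independent of the coins.

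(a) Condition on the history at the start of a trial. Compare the actual trial with the obedient trial driven by the same noise, and let $w$ be the bit word of the latter.

The actual trial ends with priority 2 only if the obedient one does. If the obedient trial ends with priority 3, so does the actual one, possibly earlier by disobeying. Therefore
$$P(\text{priority }2)\le\mathbb E[\mathbf 1_{\rm high}\,\mathsf y(w)]\le\mathbb E[\mathbf 1_{\rm high}\,\mathsf n(w)]\le P(\text{priority }3).$$
By Lévy's conditional Borel–Cantelli lemma, almost every path with infinitely many occurrences of priority 2 has infinitely many occurrences of priority 3. So $V\equiv0$.

(b) Obedient trials end almost surely. Indeed, from $x\ge0$, a run of $\lceil1/r\rceil$ noises with $\xi\ge r/2$ ends the trial, and the case $x\le0$ is symmetric.

Fix a final word $w$ of length $n\ge1$, and put $g(z)=2z-\operatorname{sign}z$. The points whose first $n$ bits under $g$ spell $w$ form an interval of length $2^{1-n}$. Its midpoint $z_w$ satisfies $|g^k(z_w)|\ge2^{k-n}$ for $k<n$. Put $\kappa=r2^{-n}/n$ and
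$$Z_w=\{(x,z):\ \kappa/2\le x+r\le\kappa,\ |z-z_w|\le\kappa\}.$$

*An obedient trial from $Z_w$ that ends high reads $w$.* Put $\Delta_k=x^k+r$. If some $\Delta_k\le0$, then $x$ stays at or below $-r$, and the trial cannot end high. So throughout the trial,
$$0<\Delta_{k+1}\le2\Delta_k-(r-\xi^k).$$
It follows that $\Delta_k\le2^k\kappa$ and $|\zeta^k|\le r-\xi^k\le2^{k+1}\kappa$. In particular, $x^k\le0$ for $k\le n$, so the trial lasts more than $n$ steps.

Saturation is 1-Lipschitz. Induction on $k<n$ therefore gives
$$|z^k-g^k(z_w)|\le(k+1)2^k\kappa<2^{k-n},$$
and the signs of $z^k$ and $g^k(z_w)$ agree. The first $n$ bits are thus $w$.

*Such a trial ends high with probability bounded below.* As long as $\xi^k\ge r-\kappa/4$, the quantity $\Delta_k-\kappa/4$ at least doubles until the trial ends. It starts at or above $\kappa/4$, so a bounded number of such noises suffices.

Since $w$ is final, a trial from $s\in Z_w$ ends with priorities 2 and 3 with probabilities $c(s)\mathsf y(w)$ and $c(s)\mathsf n(w)$. Here $c(s)$ is the probability of ending high, and it is bounded below on $Z_w$.

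*The controller can reach $Z_w$ without starting a trial.* Choose $k\ge3$ with $2^{1-k}\le r/2$. For $k+1$ steps use $v=-\operatorname{sign}z$. Use $u=-1$ in the first $k$ steps and $u=1$ in the last. After three steps $x=-1$, and it remains there until the last step, which gives $x=\xi$.

Each dyadic interval of length $2^{1-k}$ in $[-1,1]$ has an interior point $z_*$ with $g^k(z_*)=z_w$. One of these finitely many points is within $r/2$ of $g(z^0)$. Consider the event that

- the first noise puts $z^1$ sufficiently close to $z_*$;
- the next $k-1$ values of $\zeta$ are sufficiently small;
- the last $(\xi,\zeta)$ is sufficiently close to $(-r+3\kappa/4,\,0)$.

On this event the final state lies in $Z_w$. Its probability is bounded below independently of the initial state. Repeating the procedure therefore reaches $Z_w$ almost surely.

*The winning policy.* First end any running trial. For $i=1,2,\dots$, choose a final word $w_i$ with $\mathsf y(w_i)>0$ and $\mathsf n(w_i)\le2^{-i}\mathsf y(w_i)$. In phase $i$, repeatedly reach $Z_{w_i}$ and run an obedient trial, until a trial ends with priority 2 or 3.

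Every phase ends almost surely. Phase $i$ ends with priority 3 with probability
$$\frac{\mathsf n(w_i)}{\mathsf y(w_i)+\mathsf n(w_i)}\le2^{-i}.$$
By the Borel–Cantelli lemma, priority 3 occurs finitely often and priority 2 occurs infinitely often, almost surely. ∎
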